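\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Multi-Hop Renewal Updates That Depend on the Source:\\ A Fourth-Root Law for Version Age}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the version age of a user behind $n$ mutually independent renewal links, which may depend in any way on the renewal process that updates the source. For an independent source, Kaswan and Ulukus showed that the expected age is a sum of one term per link. We determine how far dependence can move the age from this sum. We assume steady state, a non-arithmetic source distribution with mean $\mu$ and finite variance $\sigma^2$, and link distributions from a fixed finite set of non-arithmetic distributions with finite third moments. The largest possible decrease and increase of the time-averaged expected age are then both $(\kappa+o(1))\sigma\mu^{-3/2}V_n^{1/4}$. Here, $V_n=\Theta(n)$ is the total variance of the backward recurrence times of the links, and $\kappa\in(0.12,1.48)$ is a universal constant defined through coalescing Brownian motions. Both extremes are asymptotically attained by central schedulers that see only the past of the source. In contrast, if the links have constant intervals and independent uniform phases, dependence on the source has no effect on the time-averaged expected age.
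\end{abstract}

\section{Introduction}

We consider a user that follows a changing file through a chain of $n$ links, such as a root-to-leaf path in a multi-cast tree of caches. The source creates new versions at the points of a renewal process with mean interval $\mu$. Link $j$ copies the file one hop forward at the points of another renewal process, with typical interval $Y_j$. The version age $X_n(t)$ counts the versions by which the user lags behind the source \cite{yates_gossip}. For non-arithmetic distributions with finite second moments, Kaswan and Ulukus \cite{ku} proved
\begin{align}\label{eqn:ku}
\lim_{t\to\infty}\E[X_n(t)]=\frac{1}{\mu}\sum_{j=1}^n\frac{\E[Y_j^2]}{2\E[Y_j]}.
\end{align}

Two independence assumptions stand behind (\ref{eqn:ku}). The first is that the links are independent of each other. It cannot be dropped, since links that fire together act as a single hop. The second is that the links are independent of the source. It enters through \cite[Lemma~2]{ku}, which converts elapsed time into missed versions. Without it, (\ref{eqn:ku}) can fail: a single link that fires at every source update has version age zero. In a long chain, where most versions never reach the user, the links could favor the versions that come at the end of a burst. We ask how much this can gain when the joint statistics of the links are kept exactly as they are.

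Sums like (\ref{eqn:ku}) for the traditional age appear in \cite{yates_moments,ku_aoi}. Renewal updating has since been studied in fully-connected networks \cite{ku_journal} and in rings \cite{su_ring}. To our knowledge, these analyses all take the links to be independent of the source. The closest works with dependence are those of Delfani and Pappas \cite{dp1,dp2}. In the slotted model of \cite{dp1}, the first link follows a threshold rule on the version age, and the remaining hops contribute additively. We know of no earlier bound that covers arbitrary dependence between the source and all the links.

In this paper, we first remove the independence hypothesis from the steady-state form of \cite[Lemma~2]{ku}, at the price of an explicit error. For link distributions from a fixed finite set with finite second moments, this shows that (\ref{eqn:ku}) holds up to $o(\sqrt n)$ under any dependence on the source.

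We then find the exact asymptotic size of the error when these distributions are non-arithmetic and have finite third moments. The smallest and largest time-averaged expected ages are
\begin{align}\label{eqn:intro}
\frac{1}{\mu}\sum_{j=1}^n\frac{\E[Y_j^2]}{2\E[Y_j]}\ \mp\ (\kappa+o(1))\frac{\sigma}{\mu^{3/2}}\Big(\sum_{j=1}^n v_j\Big)^{1/4},
\end{align}
where $\sigma^2$ is the variance of the source intervals and $v_j$ is the variance of the backward recurrence time of link $j$. The constant $\kappa$ does not depend on any of the distributions. We characterize it and bound it, but we do not have a closed form for it. Finally, we show that the correction vanishes for the constant intervals recommended in \cite{ku}.

\section{Model and Notations}

All renewal processes are stationary on $\mathbb R$ and have positive intervals. This is the steady state of the model in \cite{ku}. The source intervals have a fixed non-arithmetic distribution with mean $\mu$ and variance $\sigma^2<\infty$. Let $N(t)-N(s)$ be the number of source updates in $(s,t]$, with $N(0)=0$. Define
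\begin{align}
M(t)=N(t)-\frac{t}{\mu},\quad \beta=\frac{\sigma}{\mu^{3/2}},\quad C_0=6+\frac{10\sigma^2}{\mu^2}.
\end{align}
By stationarity, $\E[M(t)]=0$ for every deterministic $t$.

Link $j$ goes from node $j-1$ to node $j$, where node $0$ is the source. Its backward recurrence time $A_j(t)$ is the time since its last update at or before $t$. The mean and variance of $A_j(t)$ are \cite{serfozo}
\begin{align}
m_j=\frac{\E[Y_j^2]}{2\E[Y_j]},\qquad v_j=\frac{\E[Y_j^3]}{3\E[Y_j]}-m_j^2 .
\end{align}
We always assume $m_j<\infty$, and write $a_j=m_1+\dots+m_j$. Simultaneous events are processed from the source toward the user. As in \cite{ku}, we trace the packet of the user backward,
\begin{align}\label{eqn:trace}
t_n=t,\qquad t_{j-1}=t_j-A_j(t_j).
\end{align}
With $S_n(t)=t-t_0$, this gives
\begin{align}\label{eqn:age}
X_n(t)=N(t)-N(t-S_n(t)).
\end{align}
Each $t_j$ is nondecreasing in $t$.

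A \emph{coupling} is any joint distribution of these $n+1$ processes under which each has its prescribed distribution and the $n$ links are mutually independent. It need not be jointly stationary. A coupling is \emph{causal} if, for every $t$, the link histories up to $t$ are determined by the source history up to $t$ and a random seed that is independent of the source. This describes a central scheduler that observes the source but cannot foresee or influence it.

Under every coupling, $t_j$ depends only on links $j+1,\dots,n$. Hence, the terms $A_j(t_j)$ of $S_n(t)$ are independent and distributed as $A_j(0)$; see also \cite{yates_moments}. In particular, $\E[S_n(t)]=a_n$. If the source is independent of the links, then $\E[X_n(t)]=a_n/\mu$, which is (\ref{eqn:ku}). For a general coupling, we write $\underline X_n$ and $\overline X_n$ for the lower and upper limits of
\begin{align}
\frac1T\int_0^T\E[X_n(t)]\,dt\qquad\text{as }T\to\infty .
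\end{align}

Next, we define $\kappa$. Start standard Brownian motions at points $\mathbf x=(x_1,\dots,x_q)$, and let any two move independently until they meet and together afterwards \cite{arratia}. Let $\phi(x_i)$ be their positions at time $1$. Let $W$ be a two-sided standard Brownian motion with $W(0)=0$. Define
\begin{align}\label{eqn:kappa}
K(\mathbf x)=\sup\ \frac1q\sum_{i=1}^q\E[W(\phi(x_i))],\qquad \kappa=\inf_{\mathbf x}K(\mathbf x).
\end{align}
The supremum is over all joint distributions of $W$ and $(\phi(x_i))_i$ with these two marginals, and the infimum is over all finite lists $\mathbf x$. Suprema of this type go back to Fernique \cite{fernique}. We denote the indicator of an event $\mathcal E$ by $\chi_{\mathcal E}$, and convergence in distribution by $\Rightarrow$.

\section{Age in Networks with a Dependent Source}

\subsection{Arbitrary Network}

The time $t-S_n(t)$ is not a stopping time for the source, so Wald's identity does not apply to it. We use a bound that holds at every random time; see \cite{bjy} for related martingale inequalities.

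\begin{lemma}\label{lemma:random}
For every deterministic $t$ and every integrable random variable $R$, however dependent on the source,
\begin{align}\label{eqn:random}
\E|M(t+R)-M(t)|\le C_0+6\beta\sqrt{\E|R|}.
\end{align}
\end{lemma}

\begin{Proof}
By stationarity, take $t=0$. Let $T_1<T_2<\cdots$ be the positive update times, and write $T_{k+1}=T_1+k\mu+Q_k$. Then, $Q_k$ is a centered random walk with step variance $\sigma^2$, and $\E[T_1]=(\mu^2+\sigma^2)/(2\mu)$. Kingman's bound \cite{kingman} states that
\begin{align}
\E\Big[\sup_{k\ge0}(\pm Q_k-\epsilon k)\Big]\le\frac{\sigma^2}{2\epsilon},\qquad \epsilon>0 .
\end{align}

Let $s\ge0$ and $k=N(s)$. From $s<T_{k+1}$, we get $\mu M(s)\ge-T_1-Q_k$. If $k\ge1$, then $s\ge T_k$ gives $\mu M(s)\le\mu-Q_{k-1}$. If $k=0$, then $M(s)\le0$. Hence,
\begin{align}
\mu|M(s)|\le\epsilon N(s)+\mu+T_1+\sum_{\pm}\sup_{k\ge0}(\pm Q_k-\epsilon k).
\end{align}
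The time-reversed source has the same distribution, which handles $s<0$. Thus, $\mu|M(s)|\le\epsilon|N(s)|+\Lambda$ for all real $s$ simultaneously, where $\E[\Lambda]\le3\mu+\sigma^2/\mu+2\sigma^2/\epsilon$.

Put $s=R$, $g=\E|M(R)|$ and $c=\sigma/\mu$, and use $|N(R)|\le|M(R)|+|R|/\mu$. The choice $\epsilon=\mu/2$ shows that $g<\infty$. Optimizing over $\epsilon$ then gives
\begin{align}
g&\le3+c^2+2\sqrt2\,c\sqrt{g+\E|R|/\mu}\nonumber\\
&\le3+5c^2+\frac g2+2\sqrt2\,\beta\sqrt{\E|R|},
\end{align}
which implies (\ref{eqn:random}).
\end{Proof}

In any topology, a node whose packet left the source $S$ time units ago has version age $N(t)-N(t-S)$. For integrable $S$, apply Lemma~\ref{lemma:random} at time $t-\E[S]$ with $R=\E[S]-S$. This gives, with no independence assumption,
\begin{align}\label{eqn:robust}
&\Big|\E[N(t)-N(t-S)]-\frac{\E[S]}{\mu}\Big|\nonumber\\
&\qquad\qquad\le C_0+6\beta\sqrt{\E\big|S-\E[S]\big|}.
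\end{align}
If the link distributions of the chain come from a fixed finite set, the law of large numbers gives $\E|S_n(t)-a_n|=o(n)$. Therefore, $\E[X_n(t)]=a_n/\mu+o(\sqrt n)$, uniformly over $t$ and over couplings.

\subsection{Multi-Hop Network}

In this subsection and the next, the link distributions come from a fixed finite set of non-arithmetic distributions with finite third moments. Let
\begin{align}
h=\Big(\sum_{j=1}^n v_j\Big)^{1/2},\qquad d_n=\beta\sqrt h ,
\end{align}
so that $h=\Theta(\sqrt n)$. Start (\ref{eqn:trace}) at $t=a_n+hx$, and define the rescaled path $Z_j(x)=(t_j-a_j)/h$. Then, $Z_n(x)=x$ and
\begin{align}\label{eqn:path}
Z_{j-1}(x)=Z_j(x)-\frac{A_j(a_j+hZ_j(x))-m_j}{h}.
\end{align}
The endpoint $f_n(x)=Z_0(x)$ is nondecreasing in $x$, and has mean $x$ and variance $1$. Define also
\begin{align}
W_n(x)=\frac{M(hx)}{d_n},\quad G_n(x)=W_n(f_n(x))-W_n(x).
\end{align}
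By the functional central limit theorem for renewal processes \cite{billingsley}, $W_n\Rightarrow W$ uniformly on compact intervals. From (\ref{eqn:age}),
\begin{align}\label{eqn:gain}
\E[X_n(a_n+hx)]=\frac{a_n}{\mu}-d_n\,\E[G_n(x)].
\end{align}
Thus, $\E[G_n(x)]$ is the normalized gain over (\ref{eqn:ku}).

\begin{lemma}\label{lemma:ui}
For every coupling, point $x$ and event $\mathcal E$,
\begin{align}\label{eqn:ui}
\E\big[|G_n(x)|\chi_{\mathcal E}\big]\le C_0/d_n+6\,\Prob(\mathcal E)^{1/4}.
\end{align}
Further, let $\omega(\delta)=\limsup_n\sup\E|G_n(x')-G_n(x)|$, where the supremum is over couplings and $0\le x'-x\le\delta$. Then, $\omega(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{Proof}
Apply Lemma~\ref{lemma:random} at time $hx$ with $R=h(f_n(x)-x)\chi_{\mathcal E}$. Since $\E|R|\le h\,\Prob(\mathcal E)^{1/2}$, we obtain (\ref{eqn:ui}).

The difference $f_n(x')-f_n(x)$ is nonnegative with mean at most $\delta$. Let $\delta\le1$ and $r>0$. Outside an event of probability at most $\sqrt\delta+r^{-2}$, the two endpoints lie in $[x-r,x+r+1]$ and are within $\sqrt\delta$ of each other. The process $W_n(x+\cdot)-W_n(x)$ is distributed as $W_n$, whose limit is continuous. Hence, $G_n(x')-G_n(x)$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. Only marginal distributions were used, so this is uniform over couplings and $x$. By (\ref{eqn:ui}), the convergence also holds in mean.
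\end{Proof}

The bound (\ref{eqn:ui}), without its first term, also holds for $W(\phi(x))-W(x)$ under any joint distribution. This follows in the same way from $\E[\sup_y(|W(y)|-\epsilon|y|)]\le2/\epsilon$.

We next show that the paths converge to coalescing Brownian motions, and that knowing the earlier history of the links does not change this limit. Fix $P>0$, points $x_1,\dots,x_q\in(0,P)$ and a precision $\gamma>0$. Let $J$ be the least index with $a_J\ge hP$, so that $J=O(\sqrt n)$. Define the \emph{link label}
\begin{align}
\xi=\big(\gamma\lfloor Z_J(x_i)/\gamma\rfloor\big)_{i\le q}
\end{align}
if $Z_j(x_i)\in(0,P)$ for all $i$ and all $j\ge J$, and $\xi=\dagger$ otherwise. The label takes finitely many values. It is determined by the histories of the links $j>J$ up to the times $a_j+hP$. Let $\mathcal G$ be generated by the histories of these links up to the times $a_j$. Let $p$ be the distribution of the same label for coalescing Brownian motions run until time $1$.

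\begin{lemma}\label{lemma:coalesce}
For every finite $\mathbf x$, we have $(f_n(x_i))_i\Rightarrow(\phi(x_i))_i$. In the setting above, $\Prob(\xi=b\,|\,\mathcal G)\to p(b)$ in $L^2$ for every value $b$.
\end{lemma}

The proof uses the martingale approach to compositions of random monotone maps, as in \cite{norris}, and the device of two conditionally independent copies, as in \cite{bolthausen}.

\begin{Proof}
Let $\mathcal F_j$ be the history of link $j$ up to time $0$, and let
\begin{align}
\rho(r)=\max\ \sup_{t\ge r}\frac{\|\E[A_j(t)|\mathcal F_j]-m_j\|_2}{\sqrt{v_j}}\le1,
\end{align}
with the maximum over the finite set of distributions. Given $\mathcal F_j$, the link is a delayed non-arithmetic renewal process, so $A_j(t)$ converges in distribution to its stationary law \cite{serfozo}. Hence, for fixed $L$, the variable $\E[\min\{A_j(t),L\}|\mathcal F_j]$ converges boundedly to its mean. By stationarity, $\|(A_j(t)-L)^+\|_2$ is small for large $L$, uniformly in $t$. Therefore, $\rho(r)\to0$ as $r\to\infty$.

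Give each link $j$ a second copy, which agrees with it up to time $a_j$ and is conditionally independent of it afterwards. These pairs are independent over $j$. Conditioning on the history up to $\min\{s,t\}$, and up to $a_j$, respectively, we get
\begin{align}
|\mathrm{Cov}(A_j(s),A_j(t))|&\le v_j\,\rho(|s-t|),\label{eqn:cov1}\\
|\mathrm{Cov}(A_j(s),A'_j(t))|&\le v_j\,\rho(s-a_j),\quad s\ge a_j,\label{eqn:cov2}
\end{align}
where the prime marks the second copy.

Run the $q$ paths in each copy, revealing the pairs of links in the order $n,n-1,\dots,1$. Assign to $Z_j$ the clock value $\theta=h^{-2}\sum_{i>j}v_i\in[0,1]$. By (\ref{eqn:path}), all $2q$ paths are martingales in this common filtration. Each has independent increments that satisfy the Lindeberg condition, so each converges to a standard Brownian motion.

For two paths $Z$ and $\tilde Z$, let $C$ be the running sum of the conditional covariances of their increments. The step of $C$ at link $j$ is at most $v_j/h^2$ in absolute value. Thus, the paths and the processes $C$ are jointly tight, with continuous limits. Take any subsequential limit. The squares $Z(\theta)^2$ are uniformly integrable, since they converge in distribution together with their means. Hence, $Z$ and $Z\tilde Z-C$ remain martingales in the limit, and $C$ is the covariation of $Z$ and $\tilde Z$.

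If the two paths belong to the same copy, (\ref{eqn:cov1}) and $h\to\infty$ show that $C$ is constant while $Z\neq\tilde Z$. Such paths are ordered, so their distance is a nonnegative martingale, which stays at zero once it gets there. If they belong to different copies, (\ref{eqn:cov2}) shows that $C$ is constant while $Z>0$. Now apply L\'evy's characterization of Brownian motion between successive meetings within a copy. It shows that each copy is a system of coalescing Brownian motions, which proves the first claim. It also shows that, until some path hits $0$, the two copies evolve as independent systems.

The clock value of $Z_J$ tends to $1$, and the label is almost surely continuous at the limiting paths. A label $b\ne\dagger$ requires that no path hits $0$. Therefore, for $b\neq\dagger$, we have $\Prob(\xi=b)\to p(b)$ and
\begin{align}
\E\big[\Prob(\xi=b\,|\,\mathcal G)^2\big]=\Prob(\xi=b,\ \xi'=b)\to p(b)^2 .
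\end{align}
This proves the second claim for $b\ne\dagger$. The case $b=\dagger$ follows by taking complements.
\end{Proof}

\subsection{Extremal Dependence}

\begin{theorem}\label{thm:main}
Let the link distributions come from a fixed finite set of non-arithmetic distributions with finite third moments. There is a sequence $\epsilon_n\to0$ such that the following hold.
\begin{enumerate}
\item Under every coupling, both $\underline X_n$ and $\overline X_n$ are within $(\kappa+\epsilon_n)d_n$ of $a_n/\mu$.
\item Some causal coupling has $\overline X_n\le a_n/\mu-(\kappa-\epsilon_n)d_n$, and another has $\underline X_n\ge a_n/\mu+(\kappa-\epsilon_n)d_n$.
\end{enumerate}
\end{theorem}

\begin{Proof}
For the first part, fix $\mathbf x$, and take any sequence of couplings and of real numbers $y_n$. Consider the pair formed by $W_n(y_n+\cdot)-W_n(y_n)$ and $(f_n(y_n+x_i)-y_n)_i$. Its two marginals do not depend on the coupling or on $y_n$. By Lemma~\ref{lemma:coalesce}, the pair is tight, and each subsequential limit is one of the joint distributions in (\ref{eqn:kappa}). Expectations converge along the subsequence by (\ref{eqn:ui}). Since $\E[W(x_i)]=0$, and since $-W$ is also a Brownian motion,
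\begin{align}
\limsup_{n\to\infty}\ \sup\Big|\frac1q\sum_{i=1}^q\E[G_n(y+x_i)]\Big|\le K(\mathbf x),
\end{align}
where the supremum is over couplings and $y$. The function $\E[G_n(\cdot)]$ is bounded, so shifting it by $x_i$ does not change its long-run averages. Averaging over $y$, using (\ref{eqn:gain}), and taking the infimum over $\mathbf x$ proves the first part.

For the second part, we couple the source and the links one block at a time. This is the block coupling technique of Ornstein's $\bar d$-distance theory \cite{ornstein,gray}.

\emph{Target distribution.} Fix an integer $\ell\ge3$. Let $P=\ell^2$, and let $\mathbf x$ list the multiples of $1/\ell$ in $[\ell,P-\ell)$. Since $K(\mathbf x)\ge\kappa$, there is a joint distribution of $W$ and the coalescing paths with
\begin{align}\label{eqn:target}
\frac1q\sum_{i=1}^q\E[W(\phi(x_i))-W(x_i)]\ge\kappa-\frac1\ell .
\end{align}
The paths are ordered, so the probability $\pi_\ell$ that one of them leaves $(0,P)$ is at most $2e^{-\ell^2/2}$.

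Define the \emph{source label} $\eta$ as the list of values of $W_n$ at the multiples of $\gamma$ in $[0,P]$, clipped to $[-1/\gamma,1/\gamma]$ and rounded down to multiples of $\gamma$. Let $p'$ be the distribution of the same label for $W$. Let $\nu$ be the joint distribution of the link and source labels in (\ref{eqn:target}). Its marginals are $p$ and $p'$.

Given its history up to time $0$, the source is a delayed renewal process, to which the functional central limit theorem applies. Thus, the conditional distribution of $\eta$ converges to $p'$. For $k\ge0$, let $\xi_k$ and $\eta_k$ be the labels of the processes shifted by $hkP$. Let $p_k$ and $p'_k$ be their conditional distributions, under the prescribed marginals, given the shifted link history and the shifted source history, respectively. By Lemma~\ref{lemma:coalesce},
\begin{align}\label{eqn:tv}
\E\|p_k-p\|_{\rm TV}+\E\|p'_k-p'\|_{\rm TV}\to0 .
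\end{align}
By stationarity, the left side does not depend on $k$. As (\ref{eqn:tv}) holds for each fixed $\gamma$, we may let $\gamma\to0$ so slowly with $n$ that it still holds.

\emph{Scheduler.} Generate links $1,\dots,J$, and each link $j>J$ up to time $a_j$, independently of each other and of the source. At time $h(k+1)P$, for $k=0,1,\dots$, the scheduler has observed $\eta_k$. It takes four steps, each with fresh randomness.
\begin{enumerate}
\item It turns $\eta_k$ into $\tilde\eta_k$ by a maximal coupling of $p'_k$ and $p'$.
\item It draws $\tilde\xi_k$ from $\nu(\,\cdot\,|\,\tilde\eta_k)$.
\item It turns $\tilde\xi_k$ into $\xi_k$ by a maximal coupling of $p$ and $p_k$.
\item It generates the links $j>J$ on the intervals $(a_j+hkP,\ a_j+h(k+1)P]$. It uses the distribution of independent renewal links, conditioned on their histories and on the label $\xi_k$.
\end{enumerate}

Condition on the source up to time $hkP$ and on everything generated before stage $k$. Then, $\tilde\eta_k$ has distribution $p'$, so $\tilde\xi_k$ has distribution $p$, and $\xi_k$ has distribution $p_k$. The new link segments therefore have their prescribed conditional distribution given the link histories. By induction, the links are exactly mutually independent stationary renewal processes. For $j>J$, we have $a_j\ge hP$, so no segment starts before the time at which it is generated. Hence, this is a causal coupling.

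\emph{Gain.} The pair $(\tilde\xi_k,\tilde\eta_k)$ has distribution $\nu$. By (\ref{eqn:tv}), it equals $(\xi_k,\eta_k)$ with probability $1-o(1)$. Since $\gamma\to0$, the label $\eta_k$ determines $W_n(kP+\cdot)-W_n(kP)$ on $[0,P]$ up to a uniform error that vanishes in probability. Since also $\|Z_J(x)-f_n(x)\|_2\to0$, a label $\xi_k\neq\dagger$ determines each $f_n(kP+x_i)-kP$ up to such an error. The same holds for the Brownian labels, and all these estimates are uniform in $k$. Thus, along any sequence $k=k(n)$,
\begin{align}
G_n(kP+x_i)\chi_{\{\xi_k\ne\dagger\}}\Rightarrow\big(W(\phi(x_i))-W(x_i)\big)\chi_{\mathcal E},
\end{align}
where $\mathcal E$ is the event that no Brownian path leaves $(0,P)$. The expectations converge by (\ref{eqn:ui}). By (\ref{eqn:ui}) and its Brownian version, each of the two excluded events contributes at most $6\pi_\ell^{1/4}$ in the limit. With (\ref{eqn:target}), we obtain, uniformly in $k$,
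\begin{align}
\frac1q\sum_{i=1}^q\E[G_n(kP+x_i)]\ge\kappa-\frac1\ell-12\pi_\ell^{1/4}-o(1).
\end{align}

The intervals $[x_i,x_i+1/\ell)$ fill a fraction $1-2/\ell$ of the block. On them, we use the second claim of Lemma~\ref{lemma:ui}. On the rest, we use $|\E[G_n]|\le6+o(1)$. The average of $\E[G_n]$ over every block is therefore at least
\begin{align}
\Big(1-\frac2\ell\Big)\Big(\kappa-\frac1\ell-12\pi_\ell^{1/4}-\omega(1/\ell)\Big)-\frac{12}\ell-o(1).
\end{align}
If $\ell\to\infty$ slowly enough with $n$, this tends to $\kappa$. By (\ref{eqn:gain}), we have the first coupling. Replacing $W$ by $-W$ in the target distribution gives the second.
\end{Proof}

The half-width $\kappa d_n$ is set by the variance of the source and involves the third moments of the links. Neither appears in (\ref{eqn:ku}). Like (\ref{eqn:ku}), it does not depend on the order of the links, but it is not additive: multiplying the number of identically distributed links by $16$ only doubles it. Theorem~\ref{thm:main} applies to any one user of a multi-cast tree, since the links off its path can be generated independently.

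\subsection{Constant Intervals}

A link with constant interval $y_j$ has $v_j=y_j^2/12>0$, so one might expect the same correction. The next result shows that Theorem~\ref{thm:main} fails without the non-arithmetic assumption. It is an instance of disjointness in ergodic theory \cite{furstenberg}, and we give a direct proof.

\begin{theorem}\label{thm:constant}
Let the links have constant intervals $y_1,\dots,y_n$ and mutually independent uniform phases. Under every coupling,
\begin{align}
\underline X_n=\overline X_n=\frac1{2\mu}\sum_{j=1}^n y_j .
\end{align}
\end{theorem}

\begin{Proof}
The phase vector at time $t$ is $\Theta+t\alpha$, where $\alpha=(1/y_j)_j$ and $\Theta$ is uniform on the $n$-torus. The variable $S_n(t)$ is a bounded function of this vector. Round it up and down to multiples of $\delta$. Since (\ref{eqn:age}) is monotone in $S_n(t)$ and $\delta$ is arbitrary, it suffices to show that $\E[M(t)-M(t-S(t))]$ has time average zero for each rounded version $S(t)$.

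This expectation is a finite sum of terms $\E[g(\Theta+t\alpha)D(t)]$, where $g$ is an indicator and $D(t)=M(t)-M(t-r)$ for a constant $r$. The process $D$ is stationary, centered and square integrable. By Blackwell's theorem \cite{serfozo}, its conditional mean given the source history up to time $0$ converges boundedly to zero. Its covariance function therefore tends to zero, and for every real $\zeta$,
\begin{align}
\Big\|\frac1T\int_0^Te^{i\zeta t}D(t)\,dt\Big\|_2\to0 .
\end{align}
If $g$ is a character of the torus, then $g(\Theta+t\alpha)$ equals $e^{i\zeta t}$ times a random factor of modulus one. The time average thus vanishes for characters, and hence for trigonometric polynomials. These are dense in $L^2$ of the torus. By the Cauchy--Schwarz inequality, replacing $g$ by $\tilde g$ changes each expectation by at most $\|g-\tilde g\|_2\|D(0)\|_2$, which completes the proof.
\end{Proof}

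\section{Numerical Results}

The values in this section are obtained analytically. We first bound $\kappa$. Its positivity shows that the order $n^{1/4}$ is attained.

\begin{lemma}
The constant in (\ref{eqn:kappa}) satisfies $0.12<\kappa<1.48$.
\end{lemma}

\begin{Proof}
It is shown in \cite{janson} that $\E[\max_{y\in\mathbb R}(W(y)-y^2/2)]=0.996\ldots<1$. For $b>0$, we have
\begin{align}
W(\phi(0))\le\max_y\big(W(y)-by^2/2\big)+b\,\phi(0)^2/2 .
\end{align}
Brownian scaling gives $\kappa\le K(0)\le b^{-1/3}+b/2$. Taking $b=0.729$ proves the upper bound.

For the lower bound, fix $\mathbf x$. Let $U$ be uniform on $[0,4)$. Take finitely many consecutive centers $c_l=U+4l$ whose cells $I_l=[c_l-2,c_l+2)$ cover $\mathbf x$. Build coalescing paths from the centers and from $\mathbf x$ out of independent Brownian motions, with $B_l$ assigned to $c_l$. A group of merged paths follows the motion of its leftmost center, or of its leftmost member if it has no center. Generate $W$ with increment $2B_l(1)$ over $I_l$, using independent randomness for everything else. Both marginals are then correct.

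Work conditionally on $U$, and let $\psi_l(z)$ be half the length of $I_l\cap(-\infty,z]$. Given all the driving motions, $W(z)$ has mean $\sum_lB_l(1)(\psi_l(z)-\psi_l(0))$. Hence, for $x$ in $\mathbf x$,
\begin{align}
\E[W(\phi(x))]=\sum_l\E[B_l(1)\psi_l(\phi(x))].
\end{align}
By It\^o's formula, $\psi_l(\phi(x))$ is its mean plus a stochastic integral along the path from $x$. The integrand at time $t$ is half the conditional probability of $\phi(x)\in I_l$, given the motions up to $t$. By the It\^o isometry, term $l$ of the sum equals
\begin{align}
\frac12\int_0^1\Prob\big(x\text{ follows }B_l\text{ at time }t,\ \phi(x)\in I_l\big)\,dt\ge0 .
\end{align}

Keep only the term whose cell contains $x$, and let $r=|x-c_l|$. The paths from $x$ and $c_l$ meet by time $t$ with probability $\mathrm{erfc}(r/(2\sqrt t))\ge(1-r/\sqrt{\pi t})^+$. If they do, the event above holds, unless the path from $c_l$ meets the path from $c_{l-1}$ by time $1$ or ends outside $I_l$. These two exceptions have probabilities at most $\mathrm{erfc}(2)<0.0047$ and $\mathrm{erfc}(\sqrt2)<0.0456$. Finally, average over $U$, which makes $r$ uniform on $[0,2]$. This gives
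\begin{align}
\E[W(\phi(x))]\ge\frac12\Big(\frac{\sqrt\pi}{6}-0.0503\Big)>0.122
\end{align}
for every $x$ in $\mathbf x$, and hence $\kappa\ge0.122$.
\end{Proof}

Next, we evaluate (\ref{eqn:intro}). For a Poisson source of rate $\lambda_s$ and Poisson links of rate $\lambda$, the extreme ages are
\begin{align}
\frac{\lambda_s}{\lambda}\,n\mp(\kappa+o(1))\sqrt{\frac{\lambda_s}{\lambda}}\;n^{1/4}.
\end{align}
The $n$-hop experiment of \cite{ku} has a Pareto source with $\mu=1/2$ and $\sigma^2=1/12$, and links that are uniform on $[0,2]$. There, $\beta^2=2/3$ and $v_j=2/9$, so $d_n\approx0.56\,n^{1/4}$. For large $n$, no dependence on the source moves the time-averaged age $4n/3$ by more than $0.83\,n^{1/4}$, while a causal scheduler lowers it by more than $0.06\,n^{1/4}$.

Finally, let the links be uniform on $[1-\sqrt{3v},1+\sqrt{3v}]$ with $0<v\le1/3$, as in the last experiment of \cite{ku}. Then, $v_j=1/12+v/2-v^2/4$. The coefficient of $n^{1/4}$ tends to $\kappa\beta\,12^{-1/4}>0$ as $v\to0$, whereas it is zero at $v=0$ by Theorem~\ref{thm:constant}. Hence, the limits of many hops and of vanishing variance do not commute.

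\end{document}
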